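# A classification of the extensive statistics that can be estimated over streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding which measures of information can be estimated from a small synopsis of a data stream. A statistic of the empirical distribution is *extensive* if it adds over independent sources, as the Shannon and Rényi entropies do. Stable random projections estimate the Rényi entropies of orders in $(0,2]$, with the Shannon case due to Clifford and Cosma. We prove two converses. First, a numerically well-conditioned extensive statistic can be estimated in polylogarithmic space, by any one-pass algorithm, if and only if it is a signed mixture of the Rényi entropies of orders in $[0,2]$ and finitely many of their derivatives in the order. One stable sketch then estimates all such statistics, even under deletions. Second, an extensive statistic can be estimated with bounded error from $k$ linear projections, for all alphabet sizes, if and only if it is a linear combination of at most $k$ Rényi entropies of orders in $(0,2]$. The second result assumes no monotonicity, continuity or measurability.

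## 1 INTRODUCTION

When a data stream is too long to store, its statistics must be recovered from a small synopsis. For entropy this can be done very efficiently. Clifford and Cosma (2013) showed that one projection of the empirical distribution onto maximally skewed 1-stable variables equals minus the Shannon entropy, plus noise whose law does not depend on the data. The other Rényi entropies of orders in $(0,2]$ can be read from the scale of a stable projection (Indyk, 2006; Li, 2009). In each case the number of projections does not depend on the stream.

Clifford and Cosma found their sketch by, in effect, differentiating the family of stable sketches at index 1. This invites the question of what else can be found. Can one differentiate twice, and sketch the variance of the information content? Can one differentiate at another index, or average over indices? Could an algorithm of a different kind estimate a measure of information unrelated to those of Rényi?

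This paper answers these questions for all statistics that add over independent sources. A small synopsis cannot notice certain rearrangements of the data. For an extensive statistic, this insensitivity forces a representation in terms of Rényi entropies.

### 1.1 Notation and terminology

A stream of updates $(i_t,d_t)$ defines cumulative quantities $a_i=\sum_{t:i_t=i}d_t$. In the *insertion-only* model $d_t=1$. In the *relaxed strict-turnstile* model $d_t=\pm1$, and the final quantities are non-negative.

We ignore labels and zero entries, so that $a$ is a finite multiset of positive numbers, called *items*. Write $a\uplus b$ for the disjoint union, $a^{\uplus t}$ for $t$ disjoint copies of $a$, $\lambda a$ for the multiset $(\lambda a_i)$, and $a\otimes b$ for the multiset $(a_ib_j)$. Put
$$M_\alpha(a)=\sum_i a_i^\alpha,\qquad \Lambda_a(\alpha)=\log M_\alpha(a).$$
We call $M_1(a)$ the *mass* of $a$. The empirical distribution is $p=a/M_1(a)$, and its Rényi entropy is
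$$H_\alpha(p)=\frac{\Lambda_p(\alpha)}{1-\alpha}=\Lambda_a(1)-\int_0^1\Lambda_a'\big(1+\tau(\alpha-1)\big)\,d\tau. \tag{1}$$
The last expression also covers the Shannon entropy $H_1$.

A *statistic* is a real function $F(a)$ that depends only on the multiset $p$. It is *extensive* if
$$F(a\otimes b)=F(a)+F(b).$$
This is a large class. It contains $H_\alpha$ for every real $\alpha$, all cumulants of the information content $-\log p_i$, and quantities such as $\log(\max p_i/\min p_i)$ and $\int_0^1\log|\sum_j p_j^{1+\mathrm{i}t}|\,dt$.

For an integer $L$, let $\mathcal S_L$ be the set of non-empty multisets with at most $e^L$ items, all in $[e^{-L},e^L]$. We call $F$ *well conditioned* if there is a constant $c_0$ such that, for all large $L$,
$$\max_i|a_i-b_i|\le \exp(-L^{c_0})\quad\Longrightarrow\quad |F(a)-F(b)|\le 1/L$$
whenever $a,b\in\mathcal S_L$ have the same number of items. In words, polylogarithmically many digits of each item determine $F$ approximately.

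The $C^j$ norm of a function on an interval is the largest supremum norm of its derivatives of orders $0,\dots,j$. The interval is $[0,2]$ unless stated otherwise.

### 1.2 Data sketching and stable projections

A statistic $F$ is *tractable* if there is a constant $c$ with the following property. For all $T\ge3$ and $\epsilon\in(0,1/2)$, some randomized one-pass algorithm with $(\epsilon^{-1}\log T)^c$ bits of memory estimates $F$ within $\epsilon$, with probability at least $2/3$, on every non-empty insertion-only stream of length at most $T$ over $T$ types. Random bits and running time are not charged.

A statistic $F$ has a *$k$-projection sketch* if there is $\epsilon_0<\infty$ with the following property. For every $n$ there are a random real $k\times n$ matrix $A$ and a decoder $g$ such that
$$\mathbb P\big(|g(Ap)-F(p)|\le\epsilon_0\big)\ge 2/3$$
for every probability vector $p\in\mathbb R^n$. The decoder may be any measurable function of $Ap$ and of all the random choices, including $A$. As in Clifford and Cosma (2013), the mass is kept in a separate counter. The output on an unnormalized vector is therefore a function of $k+1$ linear measurements.

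Two facts supply the algorithms. If the $R_i$ are independent with characteristic function $e^{-|\theta|^\alpha}$, where $0<\alpha\le2$, then
$$\sum_i a_iR_i\ \sim\ M_\alpha(a)^{1/\alpha}R_1. \tag{2}$$
If instead their characteristic function is $\exp(-\frac\pi2|\theta|+\mathrm i\theta\log|\theta|)$, then (Clifford and Cosma, 2013, Lemma 2.2)
$$\sum_i p_iR_i\ \sim\ R_1-H_1(p). \tag{3}$$

### 1.3 Related work on characterizing sketchable statistics

Alon et al. (1999) began the study of the space needed for functions of the frequencies. Moments of order above 2 need polynomial space (Bar-Yossef et al., 2004; Chakrabarti et al., 2003). Harvey et al. (2008) estimate the Shannon entropy by interpolating between moments, and our upper bound in Theorem 1 follows their approach.

Characterizations are known for wide classes of sums $\sum_i f(a_i)$ (Braverman and Ostrovsky, 2010; Braverman et al., 2016), for symmetric norms (Błasiok et al., 2017), and for norms with sketches of constant size (Andoni et al., 2015). Guha et al. (2008) give general obstructions for coordinatewise divergences, and Pettie and Wang (2025) build sketches from general Lévy processes. These results concern norms or sums over coordinates. An extensive statistic need not have either form, or any given formula.

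Axiomatic characterizations of entropy combine extensivity with a further condition, such as a mean-value property (Rényi, 1961) or subadditivity (Aczél et al., 1974). The closest results to ours are those of Mu et al. (2021, 2024). They represent monotone additive divergences and statistics as mixtures of Rényi divergences and of normalized cumulant generating functions, respectively. We replace monotonicity by a bound on memory. We borrow the device of comparing two distributions after multiplying both by a common *catalyst* (Turgut, 2007), and the use of a wide Gaussian as the catalyst (Mu et al., 2024).

### 1.4 Our contributions

**Theorem 1.** *An extensive statistic $F$ is well conditioned and tractable if and only if there are an integer $d$ and finite signed measures $\mu_0,\dots,\mu_d$ on $[0,2]$ such that*
$$F(p)=\sum_{j=0}^d\int_{[0,2]}\frac{\partial^jH_\alpha(p)}{\partial\alpha^j}\,\mu_j(d\alpha). \tag{4}$$
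*In that case the algorithm in Table 1 estimates $F$ in $(\epsilon^{-1}\log T)^{O(1)}$ bits under the relaxed strict-turnstile model.*

**Theorem 2.** *An extensive statistic $F$ has a $k$-projection sketch if and only if*
$$F=c_1H_{\alpha_1}+\dots+c_kH_{\alpha_k}$$
*for some real $c_j$ and orders $\alpha_j\in(0,2]$. In that case $O(\epsilon^{-2})$ projections achieve any additive error $\epsilon\in(0,1)$.*

The linear functional of $\alpha\mapsto H_\alpha$ in (4) is unique (Lemma 2.3), so the theorems have the following consequences.

- The extensive statistics with a one-projection sketch are exactly the multiples of $H_\alpha$, $0<\alpha\le2$. The sketch (3) thus completed the list.
- The variance of the information content is $-2\,\partial_\alpha H_\alpha$ at $\alpha=1$. It is tractable, but no bounded number of projections estimates it with bounded error.
- The same holds for $\int_0^2H_\alpha\,d\alpha$, and for $-\sum p_i^\alpha\log p_i/\sum p_i^\alpha$ at every $\alpha\in[0,2]$ except $\alpha=1$.
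- For well-conditioned extensive statistics, stable sketching is universal. Nonlinear algorithms and the absence of deletions make no further statistic tractable.

Theorem 1 needs some regularity assumption. On integer vectors, $\log(M_1(a)/\gcd(a))$ is extensive, and it can be computed from the mass and the greatest common divisor of a few random integer projections. It is discontinuous, so it is not of the form (4).

**Table 1:** Algorithm to estimate a statistic of the form (4). The parameters $1/\eta$ and $k$ are integers. The $R_{\alpha l}(i)$ are independent variables as in (2).

| Step | Operation |
|---|---|
| **1:** | Set $y_{\alpha jl}=0$ for $\alpha\in\{\eta,2\eta,\dots,2\}$, $0\le j\le\lceil2\log_2T\rceil$, $1\le l\le k$. |
| **2:** | On update $(i_t,d_t)$, add $d_t\,2^{-j/\alpha}R_{\alpha l}(i_t)$ to each $y_{\alpha jl}$, modulo $2\pi$. |
| **3:** | At the end, compute $z_{\alpha j}=k^{-1}\sum_l\cos y_{\alpha jl}$. |
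| **4:** | Find a non-empty multiset $b$ of integers, of mass at most $T$, with $\lvert z_{\alpha j}-\exp(-2^{-j}M_\alpha(b))\rvert\le\eta$ for all $\alpha,j$. |
| **5:** | Return $F(b)$. |

## 2 THE REPRESENTATION OF EXTENSIVE STATISTICS

### 2.1 The masking property

Many items of size about $s$ should hide from a small synopsis any group of items whose count and second moment are comparatively small. Only the mass of the group remains visible. Accordingly, define the *cost* of a multiset $X$ at scale $s$ by
$$\kappa_s(X)=M_0(X)+s^{-2}M_2(X).$$
The two orders in this formula become the endpoints of the interval in (4).

We say that $F$ has the *masking property* if there is a constant $c$ such that, for all large $L$,
$$|F(D\uplus X)-F(D\uplus Y)|\le1/L$$
whenever the following conditions hold for some $s$ and $n$:

- both multisets lie in $\mathcal S_L$, and $M_1(X)=M_1(Y)$;
- $D$ has at least $n$ items in $[s,3s]$;
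- $\kappa_s(X\uplus Y)\le nL^{-c}$.

We call $L$ the *parameter*. Using a power of $L$ as the parameter allows polynomially many such replacements with a small total error. Section 3 establishes the masking property in both computational models. The rest of this section uses only masking and extensivity.

### 2.2 Derivation of the representation

Two multisets can have almost equal moments and no item in common. The first lemma shows that $F$ nevertheless takes almost equal values on them. Its proof multiplies both by a catalyst, after which their difference can be masked.

**Lemma 2.1.** *Let $F$ be extensive and have the masking property. There is an integer $m$ such that the following holds for all large $L$. If $a,b\in\mathcal S_L$ each take at most $L$ distinct values, and $\|\Lambda_a-\Lambda_b\|_{C^m}\le L^{-m}$, then $|F(a)-F(b)|\le1/L$.*

*Proof.* Given in the appendix. ∎

The second lemma constructs multisets with prescribed moments. Let $b_N$ have $2^N\binom Nj$ items of size $2^j$, for $0\le j\le N$.

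**Lemma 2.2.** *(i) For every smooth $\psi>0$ on $[0,2]$ there are multisets $q_N$ with $M_\alpha(q_N)/M_\alpha(b_N)\to\psi(\alpha)$ in every $C^j$ norm. If $\psi<1/n$, they can be chosen so that $b_N$ contains $q_N^{\uplus n}$ for large $N$.*

*(ii) For every $m$ there are $C$ and $N_0$ with the following property. If $\|\gamma\|_{C^{3m+2}}\le1$ and $N\ge N_0$, then some multiset $q_N$, with at most $C4^N$ items of sizes in $\{2^0,\dots,2^N\}$, satisfies*
$$\|\Lambda_{q_N}-\Lambda_{b_N}-\gamma\|_{C^m}\le CN^{-m-1}.$$

*Proof.* Given in the appendix. ∎

**Lemma 2.3.** *Let $F$ be extensive and have the masking property. Then $F(a)=\Phi(\Lambda_a)$ for a bounded linear functional $\Phi$ on some $C^d[0,2]$. In particular $F$ has the form (4). The functional in (4), on smooth functions, is determined by $F$.*

*Proof.* The functions $\Lambda_a-\Lambda_b$ form an additive group $\Gamma$. Define
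$$\Phi(\Lambda_a-\Lambda_b)=F(a)-F(b).$$
If $\Lambda_a-\Lambda_b=\Lambda_{a'}-\Lambda_{b'}$, then $a\otimes b'=a'\otimes b$, because distinct exponentials are linearly independent. So $\Phi$ is well defined and additive.

Take $m$ from Lemma 2.1, and put $d=3m+2$. Let $\gamma=\Lambda_a-\Lambda_b$ satisfy $\|\gamma\|_{C^d}\le1$, and let $\gamma_N=\Lambda_{q_N}-\Lambda_{b_N}$ be given by Lemma 2.2(ii).

Apply Lemma 2.1 to $q_{2N}\otimes b_N$ and $q_N\otimes b_{2N}$, with $L=5N$. This gives $|\Phi(\gamma_{2N})-\Phi(\gamma_N)|\le1/N$ for all $N\ge N_1$, where $N_1$ does not depend on $\gamma$. Next apply it to $a\otimes b_N$ and $b\otimes q_N$, with $L$ a multiple of $N$ that depends on $a$ and $b$. This gives $\Phi(\gamma_N)\to\Phi(\gamma)$. Summing over $N=2^iN_1$,
$$|\Phi(\gamma)|\le|\Phi(\gamma_{N_1})|+2/N_1.$$
There are only finitely many possible multisets $q_{N_1}$. Hence $|\Phi|$ is bounded, by $C$ say, on the elements of $\Gamma$ of norm at most 1.

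By additivity, $\|\gamma\|_{C^d}\le1/l$ implies $|\Phi(\gamma)|\le C/l$ for every positive integer $l$. So $\Phi$ is uniformly continuous. By Lemma 2.2(i), $\Gamma$ is dense in $C^d[0,2]$. Thus $\Phi$ extends to a continuous additive functional, which is necessarily linear. The one-item multiset $b=(1)$ has $\Lambda_b=0$ and $F(b)=0$, so $F(a)=\Phi(\Lambda_a)$.

Since $\Lambda_p=(1-\alpha)H_\alpha(p)$, the Hahn–Banach and Riesz theorems give (4).

For uniqueness, let $h$ be smooth. By Lemma 2.2(i), $(1-\alpha)h$ is a limit of functions $\Lambda_{q_N}-\Lambda_{b_N}$ in every $C^j$ norm. By (1), the corresponding differences of Rényi entropies tend to $h$ in every $C^j$ norm. So $F$ determines the value of the functional at $h$. ∎

## 3 SPACE COMPLEXITY AND THE NUMBER OF PROJECTIONS

### 3.1 Polylogarithmic space

We use two lower bounds for one-way communication with public random bits and error probability $1/3$.

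- *Indexing* (Kremer et al., 1999). One player holds $r$ bits and a second must output a specified one of them. The message needs $\Omega(r)$ bits.
- *Disjointness* (Chakrabarti et al., 2003; Gronemeier, 2009). Each of $t$ players holds a subset of $\{1,\dots,r\}$. Either the sets are pairwise disjoint, or they have one element common to all and are otherwise disjoint. Deciding which case holds needs $\Omega(r/t)$ bits in total.

**Lemma 3.1.** *Let $F$ be well conditioned and tractable. There is an integer $c_1$ such that, for all large $L$, the values of $F$ on each pair below differ by at most $1/L$, provided both members lie in $\mathcal S_L$. Here $x$ and $y$ are non-negative vectors of equal length, and $x+y$ is their coordinatewise sum.*

*(a) $D\uplus x\uplus y$ and $D\uplus(x+y)$, if $D$ contains $L^{c_1}$ copies of $x$.*

*(b) $D\uplus x^{\uplus t}$ and $D\uplus tx$, if $t\ge2$ is an integer and $D$ contains $t^2L^{c_1}$ copies of $x$.*

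*Proof.* Assume $x\ne0$. Write $D=E\uplus x^{\uplus r}$, where $r$ is the stated number of copies, and note that $r,t\le e^L$.

Round the entries of $E,x,y$ up to multiples of $\exp(-L^{c_0+2})$, where we may take $c_0\ge1$. Each value of $F$ changes by at most $1/(4L)$. After rescaling, all entries are integers, and the streams below have length and number of types $\exp(L^{O(1)})$. So $F$ can be estimated on them within $1/(4L)$ using $S=L^{O(1)}$ bits, with an exponent independent of $c_1$. If the conclusion fails, this algorithm distinguishes the two rounded multisets.

Divide the types into blocks of the length of $x$. The players run the algorithm and pass on its memory.

For (a), the first player holds $r+1$ bits. She inserts $x$ in block $2i$ if bit $i$ is 1, and in block $2i-1$ otherwise. The second player, who wants bit $i$, inserts $y$ in block $2i$ and $E$ on unused types. The result is $D\uplus(x+y)$ or $D\uplus x\uplus y$, according to the bit. Hence $S=\Omega(L^{c_1})$.

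For (b), each player inserts $x$ in the blocks indexed by her set. She also passes on the number of blocks inserted so far, which is less than $r+t$. The last player brings this number to $r+t$ using unused blocks, and inserts $E$. The result is $D\uplus x^{\uplus t}$ or $D\uplus tx$, according to the case. Hence $t(S+O(L))=\Omega(r/t)$, that is, $S+O(L)=\Omega(L^{c_1})$.

Both conclusions are false if $c_1$ is large enough. ∎

**Lemma 3.2.** *A well-conditioned, tractable, extensive statistic has the masking property.*

*Proof.* Given in the appendix. ∎

*Proof of Theorem 1.* Necessity follows from Lemmas 3.2 and 2.3.

Conversely, let $F$ have the form (4). For $a\in\mathcal S_L$ and $j\ge1$, the derivative $\Lambda_a^{(j)}(\alpha)$ is the $j$th cumulant of a variable bounded by $L$. Hence $\|\Lambda_a\|_{C^j}=O(L^j)$. Combine this with (1) and the Landau–Kolmogorov inequality $\|h\|_{C^j}^2\le C_j\|h\|_{C^0}\|h\|_{C^{2j}}$. For $a,b\in\mathcal S_L$ we obtain
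$$|F(a)-F(b)|\le C\|\Lambda_a-\Lambda_b\|_{C^{d+1}}\le C'L^{d+1}\|\Lambda_a-\Lambda_b\|_{C^0}^{1/2}. \tag{5}$$
In particular $F$ is well conditioned.

Table 1 uses the cosine estimator of Kane et al. (2010). By (2),
$$\mathbb E\cos y_{\alpha jl}=\exp(-2^{-j}M_\alpha(a)).$$
Keeping $O(\log(T/\eta))$ bits of each counter changes it by at most $\eta/2$. Take $k=O(\eta^{-2}\log(\eta^{-1}\log T))$. By Hoeffding's inequality, $b=a$ passes the test in Step 4 with probability at least $2/3$.

Suppose it does, and let $b$ be any multiset that passes. For each $\alpha$ on the grid, choose $j$ with $2^{-j}M_\alpha(a)\in[1/2,1]$. This shows that $|\Lambda_a-\Lambda_b|=O(\eta)$ on the grid, and so $|\Lambda_a-\Lambda_b|=O(\eta\log T)$ on $[0,2]$. By (5), it suffices to take $\eta$ of order $\epsilon^2/\log^{2d+3}T$. ∎

### 3.2 A bounded number of projections

A real projection can carry infinitely many bits, so the communication bounds do not apply directly. We instead multiply the input by a random vector of fixed length. This smooths the law of the sketch, and by extensivity it changes $F$ by an amount that is bounded in probability.

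**Lemma 3.3.** *Let $F$ be extensive and have a $k$-projection sketch. There are constants $C,\eta_0>0$ with the following property. Suppose that $D$ has at least $n$ items in $[s,3s]$, that $M_1(X)=M_1(Y)$, and that $\kappa_s(X\uplus Y)\le\eta n$ with $0<\eta\le\eta_0$. Then, for every multiset $q$ and every possibly empty multiset $E$,*
$$\Big|F\big(E\uplus(q\otimes(D\uplus X))\big)-F\big(E\uplus(q\otimes(D\uplus Y))\big)\Big|\le C\eta^{1/3}.$$

*Proof.* Given in the appendix. ∎

Taking $q=(1)$ gives the masking property. The uniformity in $q$ and $E$ removes the derivatives from (4).

**Lemma 3.4.** *If $F$ is extensive and has a $k$-projection sketch, then $F(p)=\int H_\alpha(p)\,\mu(d\alpha)$ for a finite signed measure $\mu$ on $[0,2]$.*

*Proof.* Take $\Phi$ from Lemma 2.3. Let $X=(1,1)$ and $Y=(2)$, and let $D$ consist of $n=\lceil9/\eta_0\rceil$ ones. For smooth $\psi$ with $0<\psi<1/(n+2)$, Lemma 2.2(i) lets us write $b_N=E\uplus(q_N\otimes(D\uplus X))$. Replacing $X$ by $Y$ adds $(2^\alpha-2)M_\alpha(q_N)$ to $M_\alpha(b_N)$. Applying Lemma 3.3 and letting $N\to\infty$ gives
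$$\big|\Phi\big(\log(1+(2^\alpha-2)\psi)\big)\big|\le C\eta_0^{1/3}.$$

If $h$ is smooth and $0<h<h_0$, for a small constant $h_0$, then
$$\psi=\frac{e^{(\alpha-1)h}-1}{2^\alpha-2}$$
is such a function. So $h\mapsto\Phi((1-\alpha)h)$ is bounded on a set of smooth functions that is open in the supremum norm. By linearity it is a bounded functional for that norm, and Riesz's theorem supplies $\mu$. ∎

**Lemma 3.5.** *The measure $\mu$ of Lemma 3.4 has no atom at $0$, and is concentrated on at most $k$ points.*

*Proof.* Given in the appendix. ∎

*Proof of Theorem 2.* Necessity follows from Lemmas 3.4 and 3.5.

Conversely, take one projection $y$ of $p$ for each order. For $\alpha\ne1$, (2) shows that $\frac{\alpha}{1-\alpha}\log|y|$ equals $H_\alpha(p)$ plus noise of a fixed law. For $\alpha=1$, (3) shows the same for $-y$. The linear combination of these estimates has an error whose law does not depend on $p$, which gives a $k$-projection sketch. Each noise law has a positive continuous density. So the recentred median of $O(\epsilon^{-2})$ repetitions, taken for each order, achieves error $\epsilon$. ∎

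## 4 CONCLUSION

Extensivity and a bound on memory together characterize the Rényi entropies of orders at most 2. With $k$ projections, exactly the combinations of $k$ orders in $(0,2]$ can be estimated. With polylogarithmic space, the well-conditioned statistics that can be estimated are exactly the mixtures of orders in $[0,2]$ and of finitely many derivatives. In both cases stable projections already reach the whole class.

The proof of Theorem 1 uses a single pass and polynomial dependence on $1/\epsilon$, and we do not know whether either restriction can be removed. It also remains open to classify the extensive statistics of joint distributions, a class that contains the mutual information.

## APPENDIX - SUPPLEMENTARY MATERIAL

### Proof of Lemma 2.1

Let $c$ be the constant in the masking property. Fix an integer $r>8c+9$, and put $m=2r$ and $\sigma=L^3$. Implied constants depend only on $r$.

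Let $\gamma=\Lambda_a-\Lambda_b$. Multiplying $b$ by $e^{\gamma(1)}$ makes the masses equal and leaves $F(b)$ unchanged. It replaces $\gamma$ by $\gamma-\alpha\gamma(1)$, whose $C^m$ norm is still $O(L^{-m})$. Apply Leibniz's rule to $M_\alpha(a)-M_\alpha(b)=M_\alpha(a)(1-e^{-\gamma})$. For $j\le m$ and $\alpha\in[0,2]$ this gives
$$\sum_i a_i^\alpha\log^ja_i-\sum_i b_i^\alpha\log^jb_i=O(L^{j-m})\,M_\alpha(a). \tag{6}$$

*Step 1: Gaussian smoothing.* Define
$$G_a(x)=\sum_i e^{-(x-\log a_i)^2/(2\sigma^2)},\qquad I=[-L^4,\ 2\sigma^2+L^4].$$
For $x\in I$, write $x/\sigma^2=\alpha+\theta$, where $\alpha$ is the nearest point of $[0,2]$, so that $|\theta|\le L^{-2}$. Then
$$G_a(x)=e^{-x^2/(2\sigma^2)}\sum_i a_i^\alpha\,e^{\rho(\log a_i)},\qquad \rho(\ell)=\theta\ell-\frac{\ell^2}{2\sigma^2}.$$
For $|\ell|\le L+1$ we have $\rho(\ell)=O(1/L)$, so
$$e^{\rho(\ell)}=\sum_{h\le r}\frac{\rho(\ell)^h}{h!}+O(L^{-r}).$$
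The sum is a polynomial in $\ell$ of degree at most $m$, whose coefficient of $\ell^j$ is $O(L^{-j})$. By (6),
$$G_b(x)=(1+O(L^{-r}))\,G_a(x),\qquad G_a(x)\asymp e^{-x^2/(2\sigma^2)}M_\alpha(a)\qquad(x\in I). \tag{7}$$

*Step 2: the catalyst.* Put $J=\lceil e^L\rceil$ and $\delta=J^{-2}$. Write the logarithm of each item of $a$ and $b$ as a point of $\delta\mathbb Z$ plus an offset $\tau\in[0,\delta)$. At most $2L$ offsets occur. Let
$$v=\bigotimes_\tau\,(1,e^\tau,\dots,e^{(J-1)\tau}).$$
The logarithms of the items of $v$ lie in $[0,2L/J]$. For each offset $\tau$, the multisets $e^\tau v$ and $v$ share all but a fraction $1/J$ of their items.

Let $w$ have $\lfloor\exp(3\sigma^2-x^2/(2\sigma^2))\rfloor$ items of size $e^x$, for each $x\in\delta\mathbb Z$. Put
$$A=v\otimes w\otimes a,\qquad B=v\otimes w\otimes b.$$
Both lie in $\mathcal S_{L^7}$. They have equal mass, and $F(A)-F(B)=F(a)-F(b)$.

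An item of $w$ and an item of $a$ produce a copy of $e^{x+\tau}v$ in $A$, with $x\in\delta\mathbb Z$ and $|x|\le3\sigma^2$. Call the union of these copies, for a given $x$, the *cluster* at $x$. Put $K=e^{3\sigma^2}M_0(v)$. The cluster has at most $(1+O(\delta))KG_a(x)$ items. For $x\in I$ it has $(1+O(\delta))KG_a(x)$ items, because the numbers being rounded down exceed $e^{\sigma^2/2}$. The same statements hold for $B$, with $G_b$.

By (7), the clusters of $A$ and $B$ at $x\in I$ share all but a fraction $O(L^{-r})$ of their items. Let $D$ consist of these shared items, and write $A=D\uplus X$ and $B=D\uplus Y$.

For integers $0\le j\le2\sigma^2$, let $n_j$ be the number of items of $D$ in $[e^j,e^{j+1})$. Then
$$n_j\asymp K\delta^{-1}e^{-j^2/(2\sigma^2)}M_{j/\sigma^2}(a). \tag{8}$$
In particular $n_j\ge e^{\sigma^2/2}$ and $n_{j+1}\asymp n_j$.

Let $X_j$ be the part of $X$ in $[e^j,e^{j+1})$, except that $X_0$ also takes all smaller items and $X_{2\sigma^2}$ all larger ones. We claim that
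$$\kappa_{e^j}(X_j)=O(\sigma L^{-r})\,n_j. \tag{9}$$
This is immediate for $0<j<2\sigma^2$. For $j=0$, each item costs $O(1)$. We have $\sum_{x\in\delta\mathbb Z}G_a(x)=O(\sigma/\delta)M_0(a)$, and the terms with $x<-L^4$ form a fraction at most $e^{-L^2/3}$ of this sum. Together with (8), this gives (9). For $j=2\sigma^2$, use the identity
$$e^{2(x-2\sigma^2)}G_a(x)=e^{-2\sigma^2}\sum_i a_i^2\,e^{-(x-\log a_i-2\sigma^2)^2/(2\sigma^2)}.$$
Its sum over $x\in\delta\mathbb Z$ is $O(\sigma/\delta)e^{-2\sigma^2}M_2(a)$, and the terms with $x>2\sigma^2+L^4$ form a fraction at most $e^{-L^2/3}$. This proves (9). The same bounds hold for $Y$.

*Step 3: moving the mass.* The function
$$x-\frac{x^2}{2\sigma^2}+\Lambda_a(x/\sigma^2)$$
has second derivative at most $-\sigma^{-2}+L^2\sigma^{-4}<0$. Let $j^*$ maximize it over the integers in $[0,2\sigma^2]$. By (8) and concavity, $e^in_i=O(e^jn_j)$ whenever $j$ lies between $i$ and $j^*$.

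Let $Z_{-1}$ be empty. For $j=0,\dots,j^*-1$ in turn, replace $X_j\uplus Z_{j-1}$ by a multiset $Z_j$ of the same mass, consisting of as few equal items of size at most $e^j$ as possible. Since $M_1(X_i)\le e^i\kappa_{e^i}(X_i)$, (9) gives
$$M_1(Z_j)=\sum_{i\le j}M_1(X_i)=O(\sigma^3L^{-r})\,e^jn_j.$$
So $Z_j$ has cost $O(L^{9-r})n_j$ at each of the scales $e^{j-1}$, $e^j$ and $e^{j+1}$. Since $r>8c+9$, the masking property with parameter $L^8$ applies to each replacement, with $s=e^j$.

Proceed in the same way downwards from $j=2\sigma^2$ to $j^*+1$, and then treat $Y$ likewise. This turns $X$ and $Y$ into multisets of equal mass, each of cost $O(L^{9-r})n_{j^*}$ at scale $e^{j^*}$. One more replacement turns one into the other. There are $O(L^6)$ replacements, and each changes $F$ by at most $L^{-8}$. Hence $|F(A)-F(B)|\le1/L$ for large $L$. ∎

### Proof of Lemma 2.2

Let $B_Nf(x)=\sum_j\binom Njf(j/N)x^j(1-x)^{N-j}$ be the Bernstein polynomial of a function on $[0,1]$. Its $l$th derivative is
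$$N(N-1)\cdots(N-l+1)\ \mathbb E\,\Delta^lf(S/N),$$
where $\Delta$ is the forward difference with step $1/N$ and $S\sim\mathrm{Binomial}(N-l,x)$. Since $\mathbb E|S/N-x|=O(N^{-1/2})$, the mean value theorem gives, on $[0,1]$,
$$\|f-B_Nf\|_{C^l}\le C_lN^{-1/2}\|f\|_{C^{l+1}}. \tag{10}$$

For a positive function $\phi$ on $[0,1]$, let $q_N$ have $\binom Nj\lceil2^N\phi(j/N)\rceil$ items of size $2^j$. Use the smooth change of variable $x=2^\alpha/(1+2^\alpha)\in[1/2,4/5]$. Then
$$M_\alpha(q_N)/M_\alpha(b_N)=B_N\phi(x)+\text{error},$$
where the formula for the derivatives bounds the $C^l$ norm of the error by $O(N^l2^{-N})$.

For (i), regard $\psi$ as a function of $x$. Extend it to a smooth positive $\phi$ on $[0,1]$, keeping $\phi<1/n$ if $\psi<1/n$. Convergence follows from (10). The containment holds because $n\lceil2^N\phi\rceil\le2^N$ for large $N$.

For (ii), regard $\gamma$ as a function of $x$, and extend it to $[0,1]$ by its Taylor polynomials of degree $3m+2$ at the two endpoints. Then $f=e^\gamma$ is bounded below, and bounded in $C^{3m+2}$, by positive constants that depend only on $m$. Following Micchelli (1973), put
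$$\phi=\sum_{i=0}^{2m+1}(\mathrm{Id}-B_N)^if,\qquad\text{so that}\qquad f-B_N\phi=(\mathrm{Id}-B_N)^{2m+2}f.$$
By (10), $\|\phi-f\|_{C^0}=O(N^{-1/2})$, so $\phi$ is positive and bounded for large $N$. Also by (10), $\|f-B_N\phi\|_{C^m}=O(N^{-m-1})$. Taking logarithms finishes the proof. ∎

### Proof of Lemma 3.2

Let $D,X,Y,s,n$ be as in the masking property, with $c$ still to be chosen. We may assume that $X$ and $Y$ are non-empty.

*Case 1: all items of $X$ and $Y$ are at most $3s$.* Take $c_0\ge1$ to be an integer, and put
$$J=L^{3c_0+1},\qquad L'=L^3J,\qquad Q=(L')^{c_1}+1.$$
Let $w$ consist of $Q$ copies of each of the numbers $1$ and $1+2^{-j}$, $0\le j\le J$. By extensivity it suffices to compare $w\otimes(D\uplus X)$ with $w\otimes(D\uplus Y)$.

Let $l\ge1$ be the least integer such that $w\otimes X$ and $w\otimes Y$ each have at most $2^l$ items. Choose $c$ with $L^c\ge Q(J+2)$ for large $L$. Then $2^{l-1}\le n$, and so $l=O(L)$.

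Place the items of $w\otimes X$ in slots indexed by $\{0,1\}^l$, leaving the other slots empty. In round $i$, pair the slots that differ in coordinate $i$, and replace the contents of each pair by their average. After $l$ rounds all slots are equal. Starting from $w\otimes Y$ gives the same result, because the masses agree. It therefore suffices to show that one round changes $F$ by $O(L^{-3})$.

Assign to each pair its own item $v\in[s,3s]$ of $D$. The multiset $w\otimes D$ then holds a reserve for that pair, consisting of $Q$ copies of $v$ and of each $(1+2^{-j})v$. An amount $2^{-j}v$ is moved from a donor slot to a receiver slot in four steps:

1. The receiver absorbs an item $(1+2^{-j})v$ from the reserve.
2. The donor absorbs an item $v$ from the reserve.
3. The receiver splits off an item $v$.
4. The donor splits off an item $(1+2^{-j})v$.

These steps restore the reserve, which always retains at least $Q-1$ copies of each value. So a step can be performed for any set of pairs at once by one application of Lemma 3.1(a). The vector $x$ lists the items absorbed or split off, and $y$ lists the remaining contents of the slots.

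Slots hold at most $6s$, so the amount to be moved within a pair is at most $3s\le3v$. It is approximated from below, within $2^{-J}v$, by $v\sum_{j=0}^J\beta_j2^{-j}$, where $\beta_0\in\{0,1,2,3\}$ and the other $\beta_j$ are bits. Thus $4(J+3)$ applications bring every slot within $3s2^{-J}$ of its target. All multisets that occur lie in $\mathcal S_{L'}$. With parameter $L'$, these applications change $F$ by at most $4(J+3)/L'=O(L^{-3})$.

Nonzero targets are at least $e^{-L}2^{-l}\ge e^{-3L}$, and slots with target zero are never touched. Also $3s2^{-J}\le\exp(-L^{3c_0})$. Since $F$ is well conditioned, setting the slots exactly to their targets changes $F$ by at most $L^{-3}$. This completes Case 1.

*Case 2: general $X$ and $Y$.* We use Case 1 and Lemma 3.1(b), both with parameter $L^3$. Now put $Q=L^{3c_1}$.

For each item $y>3s$ of $X\uplus Y$, let $t(y)$ be the power of two with $y/t(y)\in(s/2,s]$. Let $U$ consist of $Q\,t(y)^2$ copies of $y/t(y)$ for each such item. The number $u$ of items of $U$ is at most $4Q\kappa_s(X\uplus Y)\le4QnL^{-c}$. We take $c$ large enough that $2u\le n/2$ and that Case 1 applies in each use below.

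Choose $2u$ items of $D$ in $[s,3s]$, forming a multiset $D_0$. There is a multiset $U'$ of $2u$ equal items in $[s/2,3s]$ such that $U\uplus U'$ has the same mass as $D_0$. By Case 1, we may replace $D_0$ by $U\uplus U'$ in both $D\uplus X$ and $D\uplus Y$.

With $U$ present, Lemma 3.1(b) breaks each item $y>3s$ of $X$ or $Y$ into $t(y)$ equal items. On each side this takes one application for each of the $O(L)$ values of $t$. The two resulting multisets have equal mass, items at most $3s$, and cost $O(\kappa_s(X\uplus Y))$. So Case 1 turns one into the other. The total change in $F$ is $O(L)\cdot L^{-3}\le1/L$. ∎

### Proof of Lemma 3.3

Let $P$ and $P'$ be the two multisets in the statement. Pad $X$ and $Y$ with zeros to vectors $(x_j)$ and $(y_j)$ of equal length, so that $P$ and $P'$ are vectors on one index set $\mathcal I$. For an integer $N$, put
$$P_i=(P')^{\otimes i}\otimes P^{\otimes(N-i)},\qquad0\le i\le N.$$

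We choose $R$ and then $\tau\in(0,1/20]$ below, depending only on $k$. Let $u$ be uniform on $[1,2]^{2R}$. Send the index set $\{1,\dots,2R\}\times\mathcal I^N$ into an alphabet by a uniformly random map. Take the alphabet so large that the map is injective with probability at least $0.99$.

Fix the random choices of the sketch, and append the row of ones to its matrix. The columns attached to different indices are then independent and identically distributed in $\mathbb R^{k+1}$. The sketch of $u\otimes P_i$ is $\sum_l u_lV_{i,l}$, where the tuples $(V_{0,l},\dots,V_{N,l})$ are independent copies of one tuple $(V_0,\dots,V_N)$. A prime on a random variable denotes an independent copy. Define
$$\Xi=\big\{\xi\in\mathbb R^{k+1}:\ \mathbb P(|\langle\xi,V_0-V_0'\rangle|>1)\le0.1\big\}.$$

*Step 1: one direction.* Suppose $\eta\le c(\tau/N)^3$ for a small absolute constant $c$, and fix $\xi\in\Xi$. We prove by induction on $i$ that
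$$\mathbb P\big(|\langle\xi,V_i-V_0\rangle|>i\tau/N\big)\le i\tau/N. \tag{11}$$

Assume (11) for some $i<N$. Then $|\langle\xi,V_i-V_i'\rangle|\le1.1$ with probability at least $0.8$. So for $|\theta|\le1/2$ the characteristic function of $\langle\xi,V_i-V_i'\rangle$ is at least $0.8\cos(0.55)-0.2>1/e$.

Expanding tensor factor number $i+1$ gives
$$\langle\xi,V_i\rangle=\sum_{v\in D}vW_v+\sum_jx_jW_j+W_*,\qquad\langle\xi,V_{i+1}-V_i\rangle=\sum_j(y_j-x_j)W_j.$$
Here the $W_v$ and $W_j$ are independent copies of one variable $W$, namely the projection of $q\otimes(P')^{\otimes i}\otimes P^{\otimes(N-i-1)}$ in direction $\xi$. The term $W_*$ comes from $E$ and is independent of them.

If $\varphi$ is the characteristic function of $W$, it follows that $\prod_{v\in D}|\varphi(v\theta)|^2\ge1/e$. Hence $\sum_{v\in D}(1-|\varphi(v\theta)|^2)\le1$. Average over $\theta\in[0,1/2]$, and use $1-z^{-1}\sin z\asymp\min(z^2,1)$. This gives
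$$\mathbb E\min\big(s^2(W-W')^2,1\big)=O(1/n).$$
The same bound therefore holds with $W'$ replaced by some constant $w_0$.

Let $\bar W_j=W_j-w_0$ when $s|W_j-w_0|\le1$, and $\bar W_j=0$ otherwise. There are at most $\eta n$ indices $j$, and $\sum_j(y_j-x_j)=0$. So, outside an event of probability $O(\eta)$,
$$\sum_j(y_j-x_j)W_j=\sum_j(y_j-x_j)\bar W_j.$$
The right side has mean zero. Its variance is $O(\eta)$, because $\sum_j(y_j-x_j)^2\le\eta ns^2$. By Chebyshev's inequality,
$$\mathbb P\big(|\langle\xi,V_{i+1}-V_i\rangle|>\tau/N\big)=O(\eta N^2/\tau^2)\le\tau/N.$$
This proves (11) for $i+1$.

*Step 2: all directions.* Every bounded subset of $\mathbb R^{k+1}$ contains at most $k+1$ points of which all its points are linear combinations with coefficients in $[-2,2]$. Indeed, choose from the set a basis of its span whose determinant, in absolute value, is at least half the supremum. Apply this and (11) to the part of $\Xi$ in a ball, and let the radius grow. We obtain
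$$\mathbb P\Big(\sup_{\xi\in\Xi}|\langle\xi,V_N-V_0\rangle|>2(k+1)\tau\Big)\le(k+1)\tau. \tag{12}$$

We next argue as in the small-ball method (Koltchinskii and Mendelson, 2015). The ε-net theorem (Haussler and Welzl, 1987) states that, with probability at least $0.99$, an independent sample meets every set of probability above $0.1$ in a given class. The sample size needed depends only on the VC dimension of the class. The sets $\{z:|\langle\xi,z\rangle|>1\}$ have VC dimension bounded in terms of $k$, and we let $R$ be the corresponding sample size.

Put $Z_l=V_{0,2l}-V_{0,2l-1}$ for $l\le R$. With probability at least $0.99$, every $\xi$ with $\max_l|\langle\xi,Z_l\rangle|\le1$ belongs to $\Xi$. By (12) and the bipolar theorem, with probability at least $0.99-2R(k+1)\tau$,
$$V_{N,l}-V_{0,l}\in2(k+1)\tau\cdot\mathrm{conv}\{\pm Z_1,\dots,\pm Z_R\}\quad\text{for all }l\le2R.$$
On this event there is a matrix $B$, not depending on $u$ and with entries at most $2(k+1)\tau$ in absolute value, such that
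$$\sum_lu_lV_{N,l}=\sum_l(u+Bu)_l\,V_{0,l}.$$

Choose $\tau$ so small that $2R(k+1)\tau\le0.01$, and that $u$ and $u+Bu$ are within $0.01$ in total variation for every such $B$. The outputs on $u\otimes P_0$ and $u\otimes P_N$ are then within $0.03$ in total variation. This remains true after averaging over the random choices of the sketch.

*Step 3: conclusion.* In dimension $2R$, the lower median of the output on input $u$ is a measurable function of $u$, and lies within $\epsilon_0$ of $F(u)$. So there is a constant $C_0$, independent of $P$, $P'$ and $N$, such that $|F(u)|\le C_0$ on a measurable set of probability at least $0.99$.

By extensivity, the output on $u\otimes P_0$ is within $\epsilon_0+C_0$ of $NF(P)$ with probability at least $0.64$. The same holds for $u\otimes P_N$ and $NF(P')$. By Step 2 the two intervals intersect, so
$$N|F(P)-F(P')|\le2(\epsilon_0+C_0).$$
Take $\eta_0=c\tau^3$ and $N=\lfloor(\eta_0/\eta)^{1/3}\rfloor$. ∎

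### Proof of Lemma 3.5

*No atom at zero.* Suppose $\mu(\{0\})\ne0$. Let $K$ be a large integer, put $l=10(k+1)$, and use an alphabet of size $K^l$. Append the row of ones to the sketch matrix.

The rank of the first $K^i$ columns is non-decreasing in $i$ and at most $k+1$. So there is $i<l$ such that, with probability at least $0.9$, the first $K^i$ columns span the first $K^{i+1}$.

Let $u$ be uniform on $[1,2]^{K^i}$, and let $u^\tau$ extend $u$ to length $K^{i+1}$ by entries equal to $\tau$. On the spanning event, the sketch of $u^\tau$ equals that of $u+\tau z$, where $z$ depends only on the matrix. Hence the outputs on $u$ and $u^\tau$ are within $0.1+o(1)$ in total variation as $\tau\to0$.

Every Rényi entropy of $u$ lies within $\log2$ of $\log K^i$. So $F(u)$ lies in a fixed interval whose length does not depend on $K$. By dominated convergence, $F(u^\tau)-F(u)\to\mu(\{0\})\log K$, uniformly in $u$. For large $K$ and small $\tau$, the two outputs must therefore fall in disjoint intervals with probability at least $2/3$ each. This is a contradiction.

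*At most $k$ points.* Suppose that $\mu$ is not concentrated on $k$ points. Then $(0,2]$ contains $k+1$ disjoint compact sets $K_j$ of nonzero measure, on each of which $\mu$ has constant sign. If $1$ is an atom, we take one of them to be $K_0=\{1\}$. Otherwise the index $0$ is not used. Each of the other sets can be taken to lie strictly on one side of $1$. Define nonzero constants
$$w_0=\mu(\{1\}),\qquad w_j=\int_{K_j}\frac{\alpha}{1-\alpha}\,\mu(d\alpha)\quad(j\ne0),$$
and a function of $k+1$ variables,
$$G(\lambda)=w_0\lambda_0+\sum_{j\ne0}w_j\log\lambda_j.$$
We show that the sketch estimates $G$ from $k$ linear measurements of $\lambda$ on every box $[1,e^R]^{k+1}$, and then that this is impossible.

Fix $R$. Given a probability vector $b$ and multisets $q_j$, put $\psi_j(\alpha)=M_\alpha(q_j)/M_\alpha(b)$ and
$$p(\lambda)=\Big(1-\sum_j\lambda_j\psi_j(1)\Big)b\ \uplus\ \biguplus_j\lambda_jq_j.$$
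When the $\psi_j(1)$ are small, this is a probability vector that depends affinely on $\lambda$. It satisfies
$$F(p(\lambda))-F(b)=\int\frac{\log\Psi_\lambda(\alpha)}{1-\alpha}\,\mu(d\alpha),$$
where
$$\Psi_\lambda(\alpha)=\Big(1-\sum_j\lambda_j\psi_j(1)\Big)^\alpha+\sum_j\lambda_j^\alpha\psi_j(\alpha).$$
Here $\Psi_\lambda(1)=1$, and the integrand at $\alpha=1$ is $-\Psi_\lambda'(1)$.

By Lemma 2.2(i), after a common rescaling, the $\psi_j$ can approximate any positive smooth functions in the $C^1$ norm. The integral is continuous under this approximation, uniformly on the box. We approximate
$$\psi_0=\delta\Big(2+\sin\frac{1-\alpha}{\delta}\Big),\qquad\psi_j=\delta+Z\chi_j\quad(j\ne0),$$
where $\chi_j$ is smooth, takes values in $[0,1]$, equals $1$ on $K_j$, and vanishes outside the $\delta$-neighbourhood of $K_j$.

Let $\delta\to0$. The integrand stays bounded, because $\Psi_\lambda'$ stays bounded near $\alpha=1$. It converges to $\lambda_0$ on $K_0$, to $\log(1+Z\lambda_j^\alpha)/(1-\alpha)$ on each other $K_j$, and to zero elsewhere. For each $\alpha$ the convergence is uniform on the box. Now let $Z\to\infty$. It follows that $b$ and the $q_j$ can be chosen so that $F(p(\lambda))$ is within $1$ of $G(\lambda)$ plus a constant, throughout the box.

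Let the $\log\lambda_j$ be independent and uniform on $[0,R]$. Subtract the constant from the output of the sketch, and say that $\lambda$ *fails* if the result is not within $\epsilon_0+1$ of $G(\lambda)$. We can fix the random choices of the sketch so that $\lambda$ fails with probability at most $1/3$.

The map $\lambda\mapsto Ap(\lambda)$ is affine from $\mathbb R^{k+1}$ to $\mathbb R^k$, so it is constant in some direction $z\ne0$. Fix a large constant $B$, depending only on $\epsilon_0$ and the $w_j$, and let $R\to\infty$. Let $\Omega$ be the event that

- every $\log\lambda_j$ lies in $[1,R-3B-1]$, and
- the numbers $\log(\lambda_j/|z_j|)$, for $z_j\ne0$, are pairwise at least $\sqrt R$ apart.

Its probability is $1-o(1)$, uniformly in $z$. On $\Omega$, let $j^*$ minimize $\lambda_j/|z_j|$, and put
$$T_l\lambda=\lambda+(e^{lB}-1)\frac{\lambda_{j^*}}{z_{j^*}}\,z,\qquad l=0,1,2,3.$$
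These four points lie in the box and have the same sketch.

The map $T_l$ multiplies $\lambda_{j^*}$ by $e^{lB}$ and the other coordinates by $1+o(1)$. It preserves $j^*$, and for each value of $j^*$ it is linear with determinant $e^{lB}$. So it is injective on $\Omega$. The density of $\lambda$ is proportional to $1/\prod_j\lambda_j$, so $T_l$ preserves probabilities up to a factor $1+o(1)$. Given $\Omega$, the expected number of failures among the four points is thus at most $4/3+o(1)<2$. Hence, for some $\lambda\in\Omega$, three of the values $G(T_l\lambda)$ lie within $2\epsilon_0+2$ of each other.

If $j^*=0$, these values have the form $\text{const}+w_0\lambda_0e^{lB}+o(1)$ with $\lambda_0\ge1$. This is impossible for large $B$.

Otherwise they have the form $\text{const}+w_{j^*}Bl+\beta e^{lB}+o(1)$ for some real $\beta$. Put $W=2\epsilon_0+3$. Taking the two successive difference quotients at the three values of $l$ gives
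$$|w_{j^*}B+\beta\Delta_1|\le W,\qquad|w_{j^*}B+\beta\Delta_2|\le W,$$
where $\Delta_1$ and $\Delta_2$ are the corresponding difference quotients of $e^{lB}$. For large $B$ we have $\Delta_2\ge2\Delta_1>0$. Then $|\beta|\Delta_1\le|\beta|(\Delta_2-\Delta_1)\le2W$, and so $|w_{j^*}|B\le3W$. This too is impossible for large $B$. ∎
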